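\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Higher order Poincar\'e inequalities]{A short proof of the Wang--Zegarlinski higher order Poincar\'e inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the $q$-Poincar\'e inequalities of all orders, $1\le q<\infty$, for finite measures $e^{-U}d\lambda$ on $\mathbb{R}^n$ such that $U$ satisfies Adams' regularity condition and $|\nabla U|\to\infty$. It rests on one integration by parts against a bounded vector field.
\end{abstract}

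\maketitle
\tableofcontents

\section{Introduction}

Poincar\'e and Log-Sobolev inequalities control a function by its first derivatives; see \cite{BGL} for the general theory. For measures $d\mu=e^{-U}d\lambda$ on $\mathbb{R}^n$, bounds with derivatives of order $k$ go back to Rosen \cite{R} and Adams \cite{A}, whose inequalities carry an additional $L_p$ term. Wang and Zegarlinski \cite{WZ} removed this term. Their central result, \cite[Theorem 4]{WZ}, says that if $U$ is Adams regular, $|\nabla U|\to\infty$ and $1<q<\infty$, then the $L_q(\mu)$ distance from $f$ to the polynomials of degree less than $k$ is controlled by the derivatives of order $k$ alone. Related questions on nilpotent Lie groups are studied in \cite{BWZ}.

The proof in \cite{WZ} uses Adams' weighted bound of order $k$, an equivalence of Sobolev norms obtained by interpolation, and the Poincar\'e inequality of order $k$ on balls. The shortest earlier route known to us for the whole range of $q$ has three stages. First one proves Adams' bound of order one, which gives the $U$-bound
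\[
\mu\big(|f|^q|\nabla U|\big)\le C\mu|\nabla f|^q+D\mu|f|^q .
\]
Then, following Hebisch and Zegarlinski \cite[Theorem 3.1]{HZ}, one splits the space at a high level of $|\nabla U|$, uses the Poincar\'e inequality on a ball, and absorbs the global term $D\mu|f|^q$. Finally one raises the order by the downhill induction of \cite[Theorem 5]{WZ}. Along the way one must check that the $U$-bound applies to the functions involved and that the absorbed term is finite.

In this paper we show that no $U$-bound is needed. The field $\nabla U/(1+|\nabla U|^2)$ is bounded, and its divergence with respect to $\mu$ tends to $-1$. One integration by parts against it bounds $\|f\|_q$ by $q\|\nabla f\|_q$ and an integral over a fixed ball. No growing weight and no global error term appear, so the splitting and the absorption which follows it disappear. The field and the ball are the same for all $k$ and $q$. The argument includes $q=1$, needs only $|\nabla^2U|=o(|\nabla U|^2)$ in place of Adams' condition, and yields the integrability of $f$ and of polynomials as a conclusion.

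Integration by parts against multiples of $\nabla U$ is traditional, and the case $k=1$, $q=2$ is classical, see \cite[Theorem A.1]{V}. The idea of confining the error to a ball comes from the Lyapunov method of Bakry, Barthe, Cattiaux and Guillin \cite{BBCG}, which is the closest to ours. Their $L_1$ criterion asks for a Lyapunov function $W$ with $\nabla\log W$ bounded, which the usual choice $W=e^{\gamma U}$ does not provide here. Our field, in general not a gradient, takes the place of $\nabla \log W$. The remaining two steps are known, and we include their few lines of proof. They are the first order inequality on a ball and the iteration over centred derivatives, for which see \cite[Theorem 5]{WZ} and \cite{GS}.

The whole proof consists of Lemma \ref{L} and Theorem \ref{PI} below. The last two sections are not needed for it. There we show that, under the same assumptions, the computation also gives the equivalence of Sobolev norms and, with Adams' growth condition added, the tight Orlicz--Sobolev inequalities of \cite{WZ}. We do not discuss the results of \cite{WZ} on powers of the generator or on decay to equilibrium.

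\section{Adams Regularity and a First Order Inequality}

Let $d\mu\equiv e^{-U}d\lambda$ be a finite measure, where $\lambda$ is Lebesgue measure on $\mathbb{R}^n$. We write $\|\cdot\|_q$ for the norm of $L_q(\mu)$, with the Euclidean length used for vectors, and $\chi_E$ for the indicator of a set $E$. Derivatives are weak derivatives, and null sets are ignored in pointwise statements. In \cite{A} and \cite{WZ} the function $U$ is twice differentiable and subject to the following condition.

\medskip
\noindent\textbf{Adams Regularity Condition.} For some $\varepsilon,C\in(0,\infty)$,
\begin{equation}\label{ARC}
\sum_{|\alpha|=2}|\nabla^\alpha U|\le C(1+|\nabla U|)^{2-\varepsilon}.\tag{ARC}
\end{equation}

We shall use only that $\mu$ is finite, $\nabla U$ is locally Lipschitz, and
\begin{equation}\label{H}
|\nabla U|\to\infty,\qquad \frac{|\nabla^2U|}{|\nabla U|^2}\to0\qquad\text{as }|x|\to\infty. \tag{H}
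\end{equation}
We refer to these assumptions together as \eqref{H}. They follow from \eqref{ARC} and $|\nabla U|\to\infty$; note that \eqref{ARC} bounds $\nabla^2U$ on every ball.

\begin{lemma}\label{L}
Suppose \eqref{H} holds. There are a ball $B\equiv B(0,r)$ and $b\in(0,\infty)$ such that for all $q\in[1,\infty)$ and all $h\in W^{1,q}_{\rm loc}(\mathbb{R}^n)$
\begin{equation}\label{e.main}
\|h\|_q\le q\|\nabla h\|_q+b\|h\chi_B\|_q .
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
V\equiv(1+|\nabla U|^2)^{1/2},\qquad Y\equiv\frac{\nabla U}{V^2},\qquad w\equiv Y\cdot\nabla U-\dv Y .
\]
Then $|Y|\le\frac12$ and $\dv(Ye^{-U})=-we^{-U}$. By \eqref{H}, the function
\[
w=1-\frac{1+\Delta U}{V^2}+2\,\frac{\nabla U\cdot(\nabla^2U)\nabla U}{V^4}
\]
is locally bounded and tends to $1$ at infinity. Hence $1\le 2w+b\chi_B$ for some $B$ and $b$. If $u\in W^{1,q}(\mathbb{R}^n)$ is nonnegative, bounded and compactly supported, integration by parts and H\"older's inequality give
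\[
\begin{split}
\|u\|_q^q\le\mu\big(u^q(2w+b\chi_B)\big)
&=\mu\big(u^{q-1}(2q\,Y\cdot\nabla u+b\,u\chi_B)\big)\\
&\le\|u\|_q^{q-1}\big(q\|\nabla u\|_q+b\|u\chi_B\|_q\big).
\end{split}
\]
This proves \eqref{e.main} for $u$. Now take $u=\min\{|h|,(N-|x|)_+\}$, for which
\[
|\nabla u|\le|\nabla h|+\chi_{E_N},\qquad E_N\equiv\{x:|h(x)|+|x|>N\}.
\]
As $N\to\infty$, the functions $u$ increase to $|h|$, and $\mu(E_N)\to0$ because $\mu$ is finite. Monotone convergence gives \eqref{e.main} for $h$.
\end{proof}

\section{Poincar\'e Inequalities of Higher Order}

Let $\mathcal{P}_{k-1}$ be the space of polynomials of degree less than $k$. Under \eqref{H} it is contained in $L_q(\mu)$, by \eqref{e.main} and induction on the degree. As it has finite dimension, each $f\in L_q(\mu)$ has a nearest point $M_{k,q}(f)\in\mathcal{P}_{k-1}$. For $q>1$ this point is unique by strict convexity; for $q=1$ we choose any one. We set
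\[
[f]_{k,q}^q\equiv\sum_{|\alpha|=k}\mu|\nabla^\alpha f|^q ,
\]
which is the quantity written $\mu|\nabla^kf|^q$ in \cite{WZ}.

\begin{theorem}\label{PI}
Suppose $\mu$ is finite, $U$ satisfies \eqref{ARC} and $|\nabla U|\to\infty$, or more generally that \eqref{H} holds. Let $k\in\mathbb{N}$ and $1\le q<\infty$. Then every $f\in W^{k,q}_{\rm loc}(\mathbb{R}^n)$ with $[f]_{k,q}<\infty$ belongs to $L_q(\mu)$, and
\begin{equation}\label{e.PI}
\mu|f-M_{k,q}(f)|^q\le c^{kq}\sum_{|\alpha|=k}\mu|\nabla^\alpha f|^q .\tag{PI$_{k,q}$}
\end{equation}
Here $c\equiv n(q+b\kappa)$ and $\kappa\equiv2^{n+1}r\,e^{\osc_BU}$, with $B=B(0,r)$ and $b$ from Lemma \ref{L} and $\osc_BU\equiv\sup_BU-\inf_BU$.
\end{theorem}

\begin{proof}
\textbf{Order one.} Let $h\in W^{1,q}_{\rm loc}$ satisfy $\int_Bh\,d\lambda=0$. Jensen's inequality, the formula $h(x+v)-h(x)=\int_0^1v\cdot\nabla h(x+tv)\,dt$ and the convexity of $B$ give the usual bound
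\[
\begin{split}
\int_B|h|^qd\lambda
&\le\frac1{\lambda(B)}\int_{|v|<2r}\int_{B\cap(B-v)}|h(x+v)-h(x)|^q\,dx\,dv\\
&\le2^n(2r)^q\int_B|\nabla h|^qd\lambda .
\end{split}
\]
Inserting the density $e^{-U}$, we get
\begin{equation}\label{e.loc}
\|h\chi_B\|_q\le\kappa\|\nabla h\|_q ,
\end{equation}
and so Lemma \ref{L} yields
\begin{equation}\label{e.one}
\|h\|_q\le(q+b\kappa)\|\nabla h\|_q\le c\max_i\|\partial_ih\|_q .
\end{equation}

\noindent\textbf{Order $k$.} The linear map $Q\mapsto\big(\int_B\nabla^\alpha Q\,d\lambda\big)_{|\alpha|<k}$ is injective on $\mathcal{P}_{k-1}$, since for $Q\ne0$ one of the $\nabla^\alpha Q$ is a nonzero constant. It is therefore onto, the dimensions being equal. Thus there is $P\in\mathcal{P}_{k-1}$ with
\begin{equation}\label{e.P}
\int_B\nabla^\alpha(f-P)\,d\lambda=0\qquad\text{for all }|\alpha|<k .
\end{equation}
Inequality \eqref{e.one} applies to each of these derivatives, whence
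\[
\|f-P\|_q\le c\max_{|\alpha|=1}\|\nabla^\alpha(f-P)\|_q\le\dots\le c^k\max_{|\alpha|=k}\|\nabla^\alpha f\|_q .
\]
In particular $f\in L_q(\mu)$. Since $\|f-M_{k,q}(f)\|_q\le\|f-P\|_q$, the theorem follows.
\end{proof}

\begin{remark}
The theorem covers in particular the space $W_{k,q}(\mu)$ of \cite{WZ}, the closure of $\mathcal{C}_0^\infty$ in the weighted Sobolev norm. Indeed $e^{-U}$ is bounded below on balls, so this space lies in $W^{k,q}_{\rm loc}(\mathbb{R}^n)$.
\end{remark}

\section{Relation of the Sobolev Norms}

Multiplying $Y$ by a power of $V$ recovers, under \eqref{H}, the two global estimates on which the original proof was based: Adams' weighted bound \cite[Lemma B]{A} and the equivalence of norms \cite[Theorem 3]{WZ}. Both are contained in the next statement, because $V\ge1$ and $2V\ge1+|\nabla U|$. From now on $C$ denotes constants independent of the functions being estimated.

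\begin{theorem}\label{Norms}
Suppose \eqref{H} holds, $k\in\mathbb{N}$ and $1\le p<\infty$. Then for all $f\in W^{k,p}_{\rm loc}(\mathbb{R}^n)$
\[
S(f)\equiv\sum_{|\alpha|\le k}\|V^{k-|\alpha|}\nabla^\alpha f\|_p\le C\big([f]_{k,p}+\|f\|_p\big).
\]
\end{theorem}

\begin{proof}
For $1\le j\le k$ let $Y_j\equiv V^{jp}Y$. Then $|Y_j|\le V^{jp-1}$ and $\dv(Y_je^{-U})=-w_jV^{jp}e^{-U}$, where
\[
w_j\equiv w-jp\,\frac{\nabla U\cdot(\nabla^2U)\nabla U}{V^4}
\]
is locally bounded and tends to $1$ at infinity. Enlarge $B$ and $b$ so that $1\le2w_j+b\chi_B$ for these $j$. For $u$ as in the proof of Lemma \ref{L},
\[
\begin{split}
\|V^ju\|_p^p&\le2p\,\mu(u^{p-1}Y_j\cdot\nabla u)+b\,\mu(V^{jp}u^p\chi_B)\\
&\le\|V^ju\|_p^{p-1}\big(2p\|V^{j-1}\nabla u\|_p+b\|V^ju\chi_B\|_p\big).
\end{split}
\]
Provided $V^{j-1}\in L_p(\mu)$, we have $\|V^{j-1}\chi_{E_N}\|_p\to0$, and the same truncation gives
\begin{equation}\label{e.w}
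\|V^jh\|_p\le2p\|V^{j-1}\nabla h\|_p+b\|V^jh\chi_B\|_p,\qquad h\in W^{1,p}_{\rm loc}.
\end{equation}
The proviso holds for $j=1$, and \eqref{e.w} with $h=1$ supplies it for $j+1$. Hence \eqref{e.w} holds for all $j\le k$.

Assume $[f]_{k,p}<\infty$, choose $P$ as in \eqref{e.P} for the enlarged ball, and use \eqref{e.w} with $j=k-|\alpha|$, successively for $|\alpha|=k-1,\dots,0$. For $h=\nabla^\alpha(f-P)$ the last term is at most $C\|V^{j-1}\nabla h\|_p$ by \eqref{e.loc}, so
\[
S(f-P)\le C[f]_{k,p}.
\]
For $h=\nabla^\alpha Q$ with $Q\in\mathcal{P}_{k-1}$, the same descent shows that $S(Q)<\infty$. Thus $S$ and $\|\cdot\|_p$ are two norms on the finite dimensional space $\mathcal{P}_{k-1}$, and
\[
S(P)\le C\|P\|_p\le C\big(\|f\|_p+S(f-P)\big).
\]
The last two bounds prove the theorem.
\end{proof}

\section{Tight Orlicz--Sobolev Inequalities of Higher Order}

Fix $k\in\mathbb{N}$ and $1\le p<\infty$, and put $\log^\ast t\equiv\max\{1,\log t\}$. Let $A:[1,\infty)\to[0,\infty)$ be nondecreasing and satisfy Adams' doubling and growth conditions
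\begin{equation}\label{e.A}
A(2t)\le K_0A(t),\qquad A(U)\le a(1+|\nabla U|)^{kp}\ \text{ on }\{U\ge1\},
\end{equation}
with some $K_0,a\in(0,\infty)$. Let $\Phi(t)\equiv t\,\Theta(t)$, where $\Theta:[0,\infty)\to[0,\infty)$ is nondecreasing and, for some $a'\in(0,\infty)$,
\begin{equation}\label{e.Theta}
\Theta(t^p)\le a'A(\log^\ast t),\qquad t\ge0 .
\end{equation}
The associated Luxemburg functional is
\[
\|F\|_\Phi\equiv\inf\{s>0:\mu\Phi(|F|/s)\le1\}.
\]
The first inequality below is a homogeneous form of \cite[Theorem 1]{A}, here under \eqref{H}. The second is the conclusion of \cite[Theorem 9]{WZ}. As in \cite{R} and \cite[Section 4]{HZ}, we pass to Lebesgue measure and apply a Sobolev inequality. We use that of Gagliardo and Nirenberg,
\begin{equation}\label{e.GN}
\|g\|_{L_{n/(n-1)}(\lambda)}\le\int|\nabla g|\,d\lambda,\qquad g\in W^{1,1}(\mathbb{R}^n),
\end{equation}
see \cite[Section 7.7]{GT}; for $n=1$ the left hand side is the supremum norm.

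\begin{theorem}\label{Orlicz}
Suppose \eqref{H}, \eqref{e.A} and \eqref{e.Theta} hold. Then for every nonzero $f\in W^{k,p}_{\rm loc}(\mathbb{R}^n)$ with $[f]_{k,p}<\infty$ we have
\begin{equation}\label{AI}
\mu\Big(|f|^pA\Big(\log^\ast\frac{|f|}{\|f\|_p}\Big)\Big)\le C\big([f]_{k,p}^p+\|f\|_p^p\big)\tag{AI}
\end{equation}
and
\begin{equation}\label{OSI}
\big\|\,|f-M_{k,p}(f)|^p\big\|_\Phi\le C\,[f]_{k,p}^p .\tag{OSI}
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{PI} we may normalise $\|f\|_p=1$, and then $1\le S(f)<\infty$ by Theorem \ref{Norms}. Let $g\equiv|f|^pe^{-U}$, so that $\int g\,d\lambda=1$. H\"older's inequality and \eqref{e.GN} give
\[
\begin{split}
\int g^{1+1/n}d\lambda\le\int|\nabla g|\,d\lambda
&\le p\,\mu(|f|^{p-1}|\nabla f|)+\mu(V|f|^p)\\
&\le(p+1)S(f)^p .
\end{split}
\]
Since $p\log|f|=\log g+U$, we have $\log^\ast|f|\le2\max\{\log^\ast g,U\}$. A nondecreasing doubling function grows at most polynomially, so \eqref{e.A} implies
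\[
A(\log^\ast|f|)\le K_0\big(A(\log^\ast g)+a(2V)^{kp}\big)\le C\big(g^{1/n}+V^{kp}\big).
\]
Integrating against $g\,d\lambda=|f|^pd\mu$ bounds the left hand side of \eqref{AI} by $CS(f)^p$. Now \eqref{AI} follows from Theorem \ref{Norms}.

For $s\ge1$ we have $\Phi(t/s)\le\Phi(t)/s$, and therefore $\|F\|_\Phi\le1+\mu\Phi(|F|)$. Together with \eqref{e.Theta} and \eqref{AI}, this gives
\[
\big\|\,|f|^p\big\|_\Phi\le C\big([f]_{k,p}^p+\|f\|_p^p\big),
\]
first when $\|f\|_p=1$ and then, by homogeneity, in general. Replacing $f$ by $f-M_{k,p}(f)$ and using Theorem \ref{PI}, we obtain \eqref{OSI}.
\end{proof}

\begin{remark}
Let $\log_j$ and $\log_j^\ast$ denote $j$-fold iterates. The functions considered in \cite{WZ} correspond to
\[
\Theta(t)=\prod_{j=1}^m\big(\log_j(\gamma_j+t)\big)^{p_j},\qquad
A(s)=s^{p_1}\prod_{j=2}^m(\log^\ast_{j-1}s)^{p_j},
\]
with $p_j\ge0$ and $\log_j\gamma_j\ge0$. This $A$ is doubling, and \eqref{e.Theta} holds because $\Theta(t^p)/A(\log^\ast t)$ is continuous on $[0,\infty)$ and has a finite limit at infinity. So Theorem \ref{Orlicz} applies to them whenever $U$ satisfies \eqref{H} and the growth condition in \eqref{e.A}.
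\end{remark}

\begin{thebibliography}{BBCG}

\bibitem[A]{A} R.~A. Adams, \emph{General logarithmic Sobolev inequalities and Orlicz imbeddings}, J. Funct. Anal. \textbf{34} (1979), 292--303.

\bibitem[BBCG]{BBCG} D. Bakry, F. Barthe, P. Cattiaux and A. Guillin, \emph{A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case}, Electron. Commun. Probab. \textbf{13} (2008), 60--66.

\bibitem[BGL]{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem[BWZ]{BWZ} E. Bou Dagher, Y. Wang and B. Zegarlinski, \emph{Higher order coercive inequalities on nilpotent Lie groups}, arXiv:2412.20238.

\bibitem[GT]{GT} D. Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem[GS]{GS} F. G\"otze and H. Sambale, \emph{Higher order concentration in presence of Poincar\'e-type inequalities}, arXiv:1803.05190.

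\bibitem[HZ]{HZ} W. Hebisch and B. Zegarlinski, \emph{Coercive inequalities on metric measure spaces}, J. Funct. Anal. \textbf{258} (2010), 814--851; arXiv:0905.1713.

\bibitem[R]{R} J. Rosen, \emph{Sobolev inequalities for weight spaces and supercontractivity}, Trans. Amer. Math. Soc. \textbf{222} (1976), 367--376.

\bibitem[V]{V} C. Villani, \emph{Hypocoercivity}, Mem. Amer. Math. Soc. \textbf{202} (2009), no.~950.

\bibitem[WZ]{WZ} Y. Wang and B. Zegarlinski, \emph{Higher order coercive inequalities}, arXiv:2010.10611.

\end{thebibliography}

\end{document}
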